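# Polylogarithmic depth of the output interspike interval density of a leaky integrate and fire neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leaky integrate and fire neuron with threshold $V_0$ is stimulated by a Poisson stream of impulses of height $h<V_0$. Apart from an exponential factor, the density of its output interspike intervals is piecewise a combination of multiple polylogarithms. We find the least depth of polylogarithms with algebraic arguments that can express it. On the range where at most $m\ge\lfloor V_0/h\rfloor+3$ impulses take part in a firing, this depth is $\lfloor (m-1)/2\rfloor$, except that for odd $m$ and three values of $V_0/h$ it may be smaller by one. For $h<V_0<2h$ all terms of the density are evaluated. In that case classical polylogarithms fail exactly where the known formula ends, unless $V_0/h$ is the golden ratio, when they suffice for one more interval.

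## 1. Introduction

For the leaky integrate and fire (LIF) neuron [1] with Poisson input and $h<V_0<2h$, Vidybida [2] wrote the density $P(t)$ of output interspike intervals as a finite sum of multiple integrals. The sum gains new terms at each of the points $\Theta_3<\Theta_4<\dots$. He evaluated the integrals for $t\le\Theta_5$ and obtained dilogarithms and trilogarithms. The mean interval [3] and the moment-generating function [4] were found later, and higher thresholds were considered in [5]. In [4], the density beyond $\Theta_5$ is still given by recursively defined integrals.

It is natural to ask whether the evaluation can be continued with $\mathrm{Li}_4,\mathrm{Li}_5,\dots$, and if not, which functions are needed. The form of an integral does not decide this, because polylogarithms satisfy many functional equations. The answer may also depend on the numerical values of the parameters.

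In this work the question is treated for each fixed set of parameters with $V_0>h$. Theorem 1 evaluates all the integrals of [2]. Theorem 3 shows that on $]\Theta_m;\Theta_{m+1}]$, for $m\ge\lfloor V_0/h\rfloor+3$, the function $e^{\lambda t}P(t)$ requires multiple polylogarithms of depth exactly $\lfloor (m-1)/2\rfloor$. Their arguments may be any algebraic functions of $e^{t/\tau}$. The only possible exceptions have odd $m$ and
$$V_0/h\in\{\varphi,\,2,\,\varphi^2\},\qquad \varphi=\tfrac12(1+\sqrt5).$$
There the depth is determined to within one. Theorem 2 shows that it does drop for $m=5$ and $V_0/h\in\{\varphi,2\}$.

The upper bounds use theorems of Rudenko and of Zagier and Gangl. The lower bound is proved directly.

## 2. Statement of the problem

### 2.1. The neuron and its output stream

The excitation starts from $0$ and decays exponentially with relaxation time $\tau>0$. It jumps by $h$ at the moments $l_1<l_2<\dots$ of a Poisson process of intensity $\lambda>0$. When it exceeds $V_0>h$, the neuron fires and returns to $0$. Put
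$$\rho=\frac{V_0}{h},\qquad N=\lfloor\rho\rfloor,\qquad \beta=1-\frac1\rho,\qquad x=(\rho-1)e^{t/\tau}.$$

As in [2], a sequence $\{l_1,\dots,l_k\}$ is *silent* if none of its impulses causes a firing. With $x_i=e^{l_i/\tau}$ and $S_i=x_1+\dots+x_i$, the silent sequences are described by
$$1\le x_1\le\dots\le x_k,\qquad S_i\le(\rho-1)x_{i+1}\quad(1\le i<k).\tag{1}$$
We measure volumes by $\prod dl_i/\tau=\prod dx_i/x_i$. Let $U_k(t)$ be the volume of the silent $(k-1)$-sequences in $[0;t]$. Let $W_k(t)$ be the volume of those that remain silent when $l_k=t$ is added. Thus $W_1=1$ and $U_{k+1}(t)=\int_0^tW_k(s)\,ds/\tau$. Summing over the number $k$ of the impulse that causes the firing gives
$$P(t)=\lambda e^{-\lambda t}Q(t),\qquad Q=\sum_{k\ge2}(\lambda\tau)^{k-1}(U_k-W_k).\tag{2}$$
The functions $P_k^0$ and $P_k^-$ of [2] are $U_k$ and $W_k$ multiplied by $e^{-\lambda t}(\lambda\tau)^{k-1}$.

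The second condition in (1) says that $S_{i+1}\ge S_i/\beta$. For $m\ge N+2$ put
$$n=m-N-2,\qquad x_*=N\beta^{-n},\qquad \Theta_m=\tau\ln\frac{x_*}{\rho-1}.$$
A silent $(m-1)$-sequence ending at $t$ has $x\ge S_{m-2}\ge x_*$. Hence $W_{m-1}$ and $U_m$ vanish for $t\le\Theta_m$, and the sum (2) ends with $U_m$ on $]\Theta_m;\Theta_{m+1}]$. For $N=1$ these are the points $\Theta_m$ of [2].

### 2.2. Multiple polylogarithms

Iterated integrals of weight $w$ are defined by $I(a_0;;a_1)=1$ and
$$I(a_0;a_1,\dots,a_w;a_{w+1})=\int_{a_0}^{a_{w+1}}I(a_0;a_1,\dots,a_{w-1};y)\,\frac{dy}{y-a_w}.$$
Logarithmic divergences at the ends are regularized in the usual way. The *letters* $a_1,\dots,a_w$ form a *word*. We use Goncharov's formula [6], in which $d\ln0$ is read as $0$:
$$dI(a_0;a_1,\dots,a_w;a_{w+1})=\sum_{i=1}^wI(a_0;\dots,\widehat{a_i},\dots;a_{w+1})\,\big[d\ln(a_{i+1}-a_i)-d\ln(a_i-a_{i-1})\big].\tag{3}$$

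Let $H_w$ be the complex span of the functions $I(x_0;c_1,\dots,c_k;x)$ with $k\le w$ and constant $x_0,c_i$. If $f\in H_{w-1}$, the primitives of $f/(x-c)$ lie in $H_w$.

**Definition 1.** A *polylogarithm of depth at most $r$* is a branch of $I(0;a_1,\dots,a_w;a_{w+1})$, where all $a_i$ are algebraic functions of $x$ and at most $r$ letters are not identically zero. The *depth* of an analytic function is the least $r$ for which it is locally algebraic over a field generated by $\mathbb C(x)$ and finitely many such polylogarithms.

Depth $0$ corresponds to logarithms, depth $1$ to the classical $\mathrm{Li}_k$, and depth $r$ to the $r$-fold series $\mathrm{Li}_{k_1,\dots,k_r}$. Arbitrary complex constants are allowed, so a formula need only hold for one set of parameters.

We shall see that $]\Theta_m;\Theta_{m+1}]$ splits into finitely many intervals on which $Q$ is analytic. Our problem is to find $d_m$, the largest depth of $Q$ on these intervals.

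## 3. Individual terms in (2)

We first need a fact about integrals of the kind studied by Aomoto [7].

**Lemma 1.** Let $\Delta$ be a compact convex polytope of dimension $k$. Let $y,\ell_1,\dots,\ell_k$ be affine functions on it, with all $\ell_i>0$. Away from finitely many values of $x$,
$$\int_{\Delta\cap\{y=x\}}\bigwedge_{i<k}d\ln\ell_i\in H_{k-1}\quad(k\ge1),\qquad \int_{\Delta\cap\{y\le x\}}\bigwedge_{i\le k}d\ln\ell_i\in H_k .$$

Proof. We use induction on $k$, the case $k=0$ being trivial. The forms are closed. By Stokes' theorem, the first integral is a signed sum of integrals of the second kind over the facets of $\Delta$. This proves the first assertion.

The second is trivial if $y$ is constant or the form vanishes. Otherwise the $\ell_i$ are affine coordinates and $y=c+\sum\alpha_i\ell_i$. Then
$$\bigwedge_i d\ln\ell_i=\frac{dy}{y-c}\wedge\sum_i(-1)^{i-1}\bigwedge_{j\ne i}d\ln\ell_j .$$
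By the first assertion, the derivative of the second integral lies in $H_{k-1}/(x-c)$. ∎

Apply the lemma to the region (1), cut off at a large value of $x_k$, with $y=(\rho-1)x_k$. We obtain $W_k\in H_{k-1}$, and hence $U_{k+1}\in H_k$, piecewise. Thus, away from finitely many points of $]\Theta_m;\Theta_{m+1}]$,
$$Q\in H_{m-1},\qquad Q-(\lambda\tau)^{m-1}U_m\in H_{m-2}.\tag{4}$$

**Definition 2.** A *path* $\pi$ goes in $\mathbb Z^2$ from $(1,0)$ to $(N,n)$ by steps $(e,s)\ne(0,0)$, with $e\in\{0,1\}$ and $s\ge0$. A step $(e,s)$ from the point $(i,j)$ carries a block of $e+s-1$ zeros followed by the letter $i\beta^{-j}$. The word $w_\pi$ consists of these blocks in reverse order, so that the first step stands on the right. Put
$$c_\pi=n!\prod_{\text{steps}}\frac{(-1)^{e+s-1}}{s!}.$$

Every word $w_\pi$ has length $N-1+n=m-3$.

**Theorem 1.** Let $m\ge N+2$. The formulas
$$W_{m-1}=\sum_\pi c_\pi I(x_*;w_\pi,0;x),\qquad U_m=\sum_\pi c_\pi I(x_*;w_\pi,0,0;x)\tag{5}$$
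hold for all $t>\Theta_m$ if $\rho\le2$. If $\rho>2$, they hold on some interval $]\Theta_m;\Theta_m+\varepsilon[$.

Proof. Take $k=m-1=N+n+1$ and $x_k=e^{t/\tau}$ in (1). The conditions on $S_i$ with $i<N$ follow from the ordering, since $i\le\rho-1$.

The conditions $x_i\le x_{i+1}$ with $i\ge N$ can also be dropped. For $\rho\le2$ they follow from $x_{i+1}\ge S_i$. For $\rho>2$, the region obtained by dropping them shrinks, as $t\downarrow\Theta_m$, to the point
$$x_1=\dots=x_N=1,\qquad x_{i+1}=N\beta^{N-i}/(\rho-1)\quad(i\ge N).$$
At this point they hold strictly, because $N>\rho-1$.

We pass to partial sums, as was done for $N=1$ in [4], and put $r_a=S_{N+a}/S_{N+a-1}$. The remaining conditions and the measure become
$$1\le x_1\le\dots\le x_N,\quad r_a\ge\frac1\beta,\quad S_Nr_1\cdots r_n\le x;\qquad \prod_{i\le N}\frac{dx_i}{x_i}\prod_{a\le n}\frac{dr_a}{r_a-1}.$$

Let $R_N(S)$ be the measure of the set $\{1\le x_1\le\dots\le x_N,\ S_N\le S\}$. Symmetrize and use the identity $\prod_i x_i^{-1}=S_N^{-1}\sum_i\prod_{j\ne i}x_j^{-1}$. This gives $R_N'(S)=R_{N-1}(S-1)/S$, the recursion known for the Dickman function [8]. Hence $R_N(S)=I(N;N-1,\dots,1,0;S)$.

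Write $*$ for multiplicative convolution, and introduce the following measures:

- $\nu=du/u$ on $[1;\infty[$;
- $\kappa=dr/(r-1)$ on $[1/\beta;\infty[$;
- $\sigma_i=dI(N;N-1,\dots,i;S)$ on $[N;\infty[$ for $1\le i<N$, and the unit mass $\sigma_N=\delta_N$.

For any measure $M$, the measure $M*\nu$ has density $M(]0;y])/y$. Therefore $dR_N=\sigma_1*\nu$ and
$$\Big(1-\frac iS\Big)\sigma_i=\sigma_{i+1}*\nu,\qquad \Big(1-\frac1r\Big)\kappa=\delta_{1/\beta}*\nu,\tag{6}$$
where $\sigma_{N+1}=0$.

Put $M_{ij}=\sigma_i*\kappa^{*(n-j)}*\delta_{\beta^{-j}}$, and let $F_{ij}^a$ be the distribution function of $M_{ij}*\nu^{*a}$. All these measures are supported in $[x_*;\infty[$. We have
$$W_{m-1}=F^1_{10}(x),\qquad U_m=F^2_{10}(x),\qquad dF^{a+1}_{ij}=F^a_{ij}\,\frac{dy}{y},$$
and $F^a_{Nn}(y)=I(x_*;0,\dots,0;y)$ with $a$ zeros.

Now let $(i,j)\neq(N,n)$, so that $i\beta^{-j}<x_*$. For $y=\beta^{-j}Sr_1\cdots r_{n-j}$,
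$$1-\frac{i\beta^{-j}}y=1-\Big[1-\Big(1-\frac iS\Big)\Big]\prod_a\Big[1-\Big(1-\frac1{r_a}\Big)\Big].$$
Multiply $M_{ij}$ by this identity, expand the product and apply (6). We obtain
$$dF^0_{ij}(y)=\sum_{(e,s)}(-1)^{e+s-1}\binom{n-j}{s}F^{e+s-1}_{i+e,\,j+s}(y)\,\frac{dy}{y-i\beta^{-j}},$$
where the sum is over the possible steps from $(i,j)$. Iterating gives (5), since the binomial coefficients along a path multiply to $n!/\prod s!$. ∎

### 3.1. The first terms

Let $\rho\le2$. Then $W_3=I(\beta^{-1};1,0;x)$ and $U_4=I(\beta^{-1};1,0,0;x)$. These are the dilogarithmic and trilogarithmic terms of [2]. On the next interval the last term is
$$U_5=2I(\beta^{-2};\beta^{-1},1,0,0;x)-I(\beta^{-2};0,1,0,0;x).\tag{7}$$

## 4. Sufficient depth

Let $\mathbb F$ be a field of characteristic zero. The *symbol* of an integral of weight $w$ with arguments in $\mathbb F$ is the element of $(\mathbb F^\times\otimes\mathbb Q)^{\otimes w}$ obtained by iterating (3) and writing $\otimes f$ for $d\ln f$. We use two known results, as identities between symbols modulo shuffle products.

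**(A)** (Rudenko [9, Theorem 1.1].) Every iterated integral of weight $w\ge2$ with arguments in $\mathbb F$ is a rational combination of polylogarithms of depth at most $\lfloor w/2\rfloor$ with arguments in $\mathbb F$.

**(B)** (Zagier and Gangl [10], in the form given in [11, §1].) Put
$$J(u,v)=I\Big(0;0,0,\frac1{uv},\frac1v;1\Big),\qquad [a,b,c,d]=\frac{(a-b)(c-d)}{(b-c)(d-a)}.$$
Each of the expressions
$$J(u,v)+J(1-u,v),\qquad J(u,v)+J(1/u,v),\qquad \sum_{i=0}^4(-1)^iJ([z_0,\dots,\widehat{z_i},\dots,z_4],v)$$
is a rational combination of values of $\mathrm{Li}_4$ with arguments in $\mathbb F$.

These identities pass from independent arguments to special ones by the specialization homomorphism of [12, §2.1], which does not increase depth.

**Theorem 2.** For $m\ge N+2$ we have $d_m\le\lfloor(m-1)/2\rfloor$. If $\rho=\varphi$ or $\rho=2$, then $d_5\le1$.

Proof. Take $\mathbb F=\mathbb C(x)$. By (3), an integral of weight $w$ with arguments in $\mathbb F$ lies in $H_w$, and its symbol determines it modulo $H_{w-1}$. So (A) and (B) hold for the functions themselves, modulo $H_{w-1}$ and products of functions of lower weight.

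The space $H_1$ is spanned by constants and logarithms. By (A) and induction, every element of $H_w$ is a polynomial in polylogarithms of depth at most $\lfloor w/2\rfloor$. The first assertion now follows from (4).

For the second, by (4) and (7) it is enough to treat the word $(\beta^{-1},1,0,0)$. Modulo $H_3$ and products, we may move the base point to $0$, reverse the word at the cost of a sign, and divide all arguments by $x$. The integral becomes $-J(1/\beta,\beta x)$.

Write $J(u)$ for $J(u,\beta x)$, and work also modulo $\mathrm{Li}_4$. If $\rho=2$, then $1/\beta=2$. By (B), $2J(1/2)=0$ and $J(2)=-J(1/2)=0$.

If $\rho=\varphi$, then $1/\beta=\varphi^2=1+\varphi$. Take for $z_0,\dots,z_4$ the consecutive vertices of a regular pentagon. The five cross-ratios are alternately $-1/\varphi$ and $-\varphi$. Hence
$$0=3J(-1/\varphi)-2J(-\varphi)=-5J(-\varphi)=5J(\varphi^2).\qquad∎$$

## 5. Necessary depth

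We shall put $Q$ and the polylogarithms of a proposed formula into one linear differential system. We then find a symmetry of the system that fixes the polylogarithms but adds a nonzero constant to $Q$.

### 5.1. The differential system

Let $\Gamma$ be a compact connected Riemann surface with function field $K$. Write $v_p(f)$ for the order of $f$ at $p\in\Gamma$. Take a finite set $A\subset K$ with two marked elements $a_-,a_+$, and noncommuting variables $X_a$, $a\in A$. Form the series
$$\Phi=\sum_{w\ge0}\ \sum_{a_1,\dots,a_w\in A} I(a_-;a_1,\dots,a_w;a_+)X_{a_1}\cdots X_{a_w}.$$

For an unordered pair $a\ne b$ in $A$, put $\gamma_a=X_b$, $\gamma_b=X_a$, and $\gamma_s=0$ for all other $s$. Define a derivation $\partial_{ab}$ and an operator $E_{ab}$ by
$$\partial_{ab}X_s=[\gamma_s,X_s],\qquad E_{ab}u=\partial_{ab}u-\gamma_{a_-}u+u\gamma_{a_+}.\tag{8}$$
Then (3) reads
$$d\Phi=\sum_{\{a,b\}}E_{ab}\Phi\;d\ln(a-b).\tag{9}$$

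For distinct $a,b,c,d$, the standard infinitesimal braid relations hold:
$$[E_{ab},E_{cd}]=0,\qquad[E_{ab},E_{ac}+E_{bc}]=0.\tag{10}$$
Indeed, take two operators of the form (8), with data $(\partial,\gamma)$ and $(\partial',\gamma')$. Their commutator has the same form, with $\gamma''_s=\partial\gamma'_s-\partial'\gamma_s-[\gamma_s,\gamma'_s]$. Substitution gives $\gamma''_s=0$ in both cases of (10). It follows that
$$E_{abc}:=[E_{ab},E_{bc}]=[E_{bc},E_{ca}]=[E_{ca},E_{ab}]\tag{11}$$
is antisymmetric in $a,b,c$.

Each $E_{ab}$ inserts one letter and removes none. We may therefore set to zero all words above a given length. We may also set to zero the words that contain specified letters, or more than $r$ letters other than $X_0$. We call the resulting finite system a *block*.

Consider a finite direct sum of blocks, keeping the notation (9). Sums over pairs and triples now run over all blocks. The residues of the system are
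$$\mathcal R_p=\sum v_p(a-b)E_{ab}.$$
Let $\mathfrak g$ be the Lie algebra over $\mathbb Q$ that they generate, and put $\bar K=(K^\times/\mathbb C^\times)\otimes\mathbb Q$. Then
$$\Omega:=\sum E_{ab}\otimes(a-b)\in\mathfrak g\otimes\bar K.\tag{12}$$
To see this, apply to $\Omega$ a rational linear functional that vanishes on $\mathfrak g$. The result has order zero at every point, so it is zero in $\bar K$.

Let $G$ be the fundamental matrix of (9) with $G(p_0)=1$ at a regular point $p_0$. Thus $\Phi=G\Phi(p_0)$.

**Lemma 2.** Let $\xi\in\mathfrak g$ and $s\in\mathbb C$. Every polynomial relation over $K$ among the coordinates of $\Phi$ is also satisfied by $Ge^{s\xi}\Phi(p_0)$.

Proof. By analytic continuation, the relation holds for $GM\Phi(p_0)$ whenever $M$ is a monodromy matrix. It therefore holds for all $M$ in the Zariski closure of the monodromy group.

By (12), this closure lies in the unipotent group $\exp(\mathfrak g\otimes\mathbb C)$. Modulo the commutator subgroup, the monodromy around $p$ is $\exp(2\pi i\mathcal R_p)$. So the Lie algebra of the closure maps onto the abelianization of $\mathfrak g\otimes\mathbb C$. Since $\mathfrak g$ is nilpotent, that Lie algebra is all of $\mathfrak g\otimes\mathbb C$. ∎

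### 5.2. The exceptional ratios

For odd $m$ we need a further source of elements of $\mathfrak g$. It depends on the arithmetic of $\beta$.

**Definition 3.** A function $\chi:\mathbb C\cup\{\infty\}\to\mathbb Q$ is *admissible* if it vanishes at $0,1,\infty$ and has the following property for every $\Gamma$. If $f_i\in K\setminus\{0,1\}$ and $n_i\in\mathbb Q$ satisfy
$$\sum n_i\,f_i\wedge(1-f_i)=0\quad\text{in }\Lambda^2\bar K,\tag{13}$$
then $\sum n_i\chi(f_i(p))$ does not depend on $p\in\Gamma$.

Taking $K=\mathbb C(z)$ shows that $\chi(1-z)=\chi(1/z)=-\chi(z)$. Consequently
$$\chi(a,b,c):=\chi\Big(\frac{a-b}{a-c}\Big)$$
is antisymmetric. The next lemma uses classical arguments on the dilogarithm. Its last step follows Zagier's treatment of Nahm's problem in rank one [13].

**Lemma 3.** If $\rho\notin\{\varphi,2,\varphi^2\}$, there is an admissible $\chi$ with $\chi(\beta)=1$.

Proof. Suppose (13) holds, and let $\alpha$ be the same sum taken in $\Lambda^2(K^\times\otimes\mathbb Q)$. We write multiplicative groups additively. Then $\alpha=\alpha_0+\sum c_j\wedge g_j$, where $\alpha_0\in\Lambda^2(\mathbb C^\times\otimes\mathbb Q)$ and the constants $c_j$ are linearly independent in $\mathbb C^\times\otimes\mathbb Q$.

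Let $\operatorname{lc}f$ be the leading coefficient of $f$ in a local coordinate at $p$. The map
$$f\wedge g\mapsto v_p(f)\operatorname{lc}g-v_p(g)\operatorname{lc}f\in\mathbb C^\times\otimes\mathbb Q$$
annihilates every $f\wedge(1-f)$. Hence $\sum v_p(g_j)c_j=0$ for all $p$. So the $g_j$ are constant, and $\alpha\in\Lambda^2(\mathbb C^\times\otimes\mathbb Q)$.

This yields two kinds of functions with the required constancy.

1. Let $\chi_1(z)=z\wedge(1-z)\in\Lambda^2(\mathbb C^\times\otimes\mathbb Q)$, extended by zero at $0,1,\infty$. Applying $\Lambda^2\operatorname{lc}$ to $\alpha$ gives $\sum n_i\chi_1(f_i(p))=\alpha$ for every $p$.

2. Let $D$ be the Bloch–Wigner dilogarithm. It is continuous on the sphere, vanishes exactly on $\mathbb R\cup\{\infty\}$, and satisfies $dD(z)=\ln|z|\,d\arg(1-z)-\ln|1-z|\,d\arg z$, see [13]. So $d\sum n_iD(f_i)$ depends linearly on $\alpha$, and it is zero because $\alpha$ is built from constants. The same conclusion holds for $D\circ\sigma$ with any field automorphism $\sigma$ of $\mathbb C$, by transporting the algebraic curve $\Gamma$ by $\sigma$.

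If one of these functions is nonzero at $\beta$, we obtain $\chi$ by composing it with a $\mathbb Q$-linear functional.

Otherwise $\beta^j=(1-\beta)^k$ for some positive integers $j,k$, and all conjugates of $\beta$ are real. If $j=k$, then $\beta=1/2$. If not, we may assume $j<k$, after replacing $\beta$ by $1-\beta$ if necessary.

The polynomial $(1-z)^k-z^j$ has leading coefficient $\pm1$ and takes the values $1$ and $-1$ at $0$ and $1$. It has no negative root, one root in $]0;1[$, and at most one in $]1;\infty[$. The minimal polynomial of $\beta$ is therefore a monic integer quadratic with its other root above $1$. Its values at $0$ and $1$ must be $1$ and $-1$. So it is $z^2-3z+1$, and $\beta=\varphi^{-2}$.

Thus the original $\beta$ is $\varphi^{-2}$, $1/2$ or $\varphi^{-1}$. These are the three excluded values of $\rho$. ∎

For an admissible $\chi$, define an operator on the direct sum of blocks by
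$$B(p)=\sum_{\{a,b,c\}}\chi\Big(\frac{a-b}{a-c}(p)\Big)E_{abc}.$$
The summands do not depend on the order of $a,b,c$.

**Lemma 4.** $[B(p),\mathfrak g]\subset\mathfrak g$ for every $p\in\Gamma$.

Proof. For $f=(a-b)/(a-c)$ we have, in $\Lambda^2\bar K$,
$$f\wedge(1-f)=(a-b)\wedge(b-c)+(b-c)\wedge(c-a)+(c-a)\wedge(a-b).$$
So (10)–(12) give
$$\sum_{\{a,b,c\}}E_{abc}\otimes\big(f\wedge(1-f)\big)=\tfrac12[\Omega,\Omega]\in\mathfrak g\otimes\Lambda^2\bar K.$$
Any rational functional vanishing on $\mathfrak g$ turns this into a relation (13). Such a functional is therefore constant on the operators $B(p)$. Hence
$$B(p)-B(p')\in\mathfrak g\qquad(p,p'\in\Gamma).\tag{14}$$

Next we show that $[B(p),\mathcal R_p]=0$. It is enough to consider one block. For each integer $k$, the condition $v_p(a-b)\ge k$ is an equivalence relation on $A$. The residue $\mathcal R_p$ is an integer combination of the operators $E_C=\sum_{\{a,b\}\subset C}E_{ab}$, where $C$ runs over the classes of these relations.

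By (10), $E_C$ commutes with $E_{ab}$ when both or neither of $a,b$ lie in $C$. It also commutes with $\sum_{a\in C}E_{ab}$ when $b\notin C$. We sort the terms of $B(p)$ accordingly.

- Triples with zero or three elements in $C$ give terms commuting with $E_C$.
- If $a,b\in C$ and $c\notin C$, then $(a-b)/(a-c)$ vanishes at $p$, and the term is zero.
- If $b,c\notin C$, the value of $(a-b)/(a-c)$ at $p$ is the same for all $a\in C$. These terms add up to a multiple of $[\sum_{a\in C}E_{ab},E_{bc}]$, which commutes with $E_C$.

This proves $[B(p),\mathcal R_p]=0$. By (14), $[B(p),\mathcal R_{p'}]=[B(p)-B(p'),\mathcal R_{p'}]\in\mathfrak g$ for every generator $\mathcal R_{p'}$. ∎

### 5.3. The exact depth

**Theorem 3.** Let $V_0>h$, $\lambda,\tau>0$ and $m\ge N+3$. Then
$$d_m=\Big\lfloor\frac{m-1}2\Big\rfloor,$$
unless $m$ is odd and $\rho\in\{\varphi,2,\varphi^2\}$. In those cases $(m-3)/2\le d_m\le(m-1)/2$. If $\rho\le2$, the lower bounds hold on every subinterval of $]\Theta_m;\Theta_{m+1}]$.

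Proof. The upper bound is Theorem 2. Take any subinterval on which (4) and (5) hold, and suppose that $Q$ has depth at most $r$ there. Then
$$\sum_j q_jQ^j=0,\tag{15}$$
where the $q_j$ are polynomials in $x$ and in polylogarithms of depth at most $r$, and not all of them are the zero function. Choose $\Gamma$ so that $K$ contains $x$ and all the arguments. Form the direct sum of the following blocks.

1. One block for each polylogarithm in (15). Here $a_-=0$, and words with more than $r$ letters other than $X_0$ are set to zero.
2. Blocks truncated at length $m-2$ that contain the integrals making up $Q-(\lambda\tau)^{m-1}U_m$.
3. The *main block*, truncated at length $m-1$. Its set $A$ consists of the letters in (5) together with $a_-=x_*$ and $a_+=x$. We put $X_{x_*}=X_x=0$.

For a word $w$, let $\langle w\rangle$ be its total coefficient in the formula (5) for $U_m$, and extend this linearly.

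*A criterion.* Suppose that $\xi\in\mathfrak g$ vanishes on the blocks of the first two kinds. Suppose also that it acts on the main block as right multiplication by a homogeneous $Y$ of degree $m-1$ with $\langle Y\rangle\ne0$.

The series $\Phi$ has constant term $1$, and $G$ fixes the words of top length. So passing to $Ge^{s\xi}\Phi(p_0)$ adds $sY$ to the main block and changes nothing else. By Lemma 2,
$$\sum_jq_j\big(Q+s(\lambda\tau)^{m-1}\langle Y\rangle\big)^j=0\quad\text{for all }s.$$
This forces every $q_j$ to vanish, a contradiction. It remains to construct $\xi$ when $r$ is below the stated bound.

*The first two kinds of blocks.* Filter a block of the first kind by the number of letters other than $X_0$. No $E_{ab}$ lowers this number, and $E_{ab}$ raises it if $a,b\neq0$. Every triple contains such a pair, so by (11) every $E_{abc}$ raises it. The same is then true of $B(p)$ and of all elements of $[\mathfrak g,\mathfrak g]$. A nested commutator of more than $r$ such operators therefore vanishes on the block.

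Each $\xi$ below lengthens words by $m-1$, so it also vanishes on blocks of the second kind.

*The main block.* Here $E_{xa}u=uX_a$, and the differences not involving $x$ are constant. For a letter $a$, the residue at a point above $x=a$ is thus a positive multiple of right multiplication by $X_a$. So for any nested commutator $Y$ of letters, a multiple $\hat Y\in\mathfrak g$ of the corresponding commutator of residues acts as right multiplication by $Y$.

Definition 2 gives two facts.

- (i) Every word with $\langle w\rangle\neq0$ ends in $X_1X_0X_0$.
- (ii) A word in (5) with $m-3$ nonzero letters comes only from paths with unit steps. Its nonzero letters strictly decrease from left to right, and its coefficient is positive.

Since $n\ge1$, we can fix a path with unit steps whose first step is $(0,1)$. Let its letters be $1=c_1<\dots<c_L$, where $L=m-3$. If $L\ge2$, then $c_2=1/\beta$. Put
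$$Z=X_0,\qquad Z_i=X_{c_i},\qquad w_0=Z_L\cdots Z_1ZZ.$$
By (i) and (ii), $w_0$ is the only word containing all the $Z_i$ that has a nonzero coefficient, and $\langle w_0\rangle>0$. Write $d=\lfloor(m-1)/2\rfloor$.

*Even $m$.* Now $L=2d-1$. Take
$$Y_1=[[Z_1,Z],Z],\qquad Y_i=[Z_{2i-1},Z_{2i-2}]\quad(2\le i\le d),\qquad Y=[Y_d,[\dots,[Y_2,Y_1]\dots]].$$
Every word of $Y$ contains all the $Z_i$, and $w_0$ occurs with coefficient $1$. So $\langle Y\rangle=\langle w_0\rangle\ne0$. The element $\xi=\hat Y$ is a nested commutator of $d$ elements of $[\mathfrak g,\mathfrak g]$. It satisfies the criterion if $r<d$, and hence $r\ge d$.

*Odd $m$, any $\rho$.* Now $L=2d-2$. Take
$$Y_i=[Z_{2i},Z_{2i-1}]\quad(2\le i\le d-1),\qquad Y=[Y_{d-1},[\dots,[Y_2,Y_1]\dots]],\tag{16}$$
with $Y_1=[Z_2,[[Z_1,Z],Z]]$. The same argument gives $r\ge d-1$.

*Odd $m$, $\rho\notin\{\varphi,2,\varphi^2\}$.* Use (16) with $Y_1=[Z_2,Z]$ instead, so that $Y$ has degree $m-3$. Take $\chi$ from Lemma 3 and a pole $p$ of $x$. By Lemma 4,
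$$\xi=[B(p),\hat Y]\in\mathfrak g.$$
This is a nested commutator of $d$ operators that raise the filtration. If $r<d$, it vanishes on the blocks of the first kind.

Consider $B(p)$ on the main block. Triples containing $x$ contribute nothing, since $(a-b)/(a-x)$ vanishes at $p$. The other triples containing $x_*$ contribute left multiplications, which commute with $\hat Y$. By (8), the triples of letters contribute the derivation
$$\partial X_a=\sum_{b,c}\chi(a,b,c)\,(X_bX_cX_a-X_aX_bX_c),$$
where the sum is over ordered pairs with $a,b,c$ distinct. Thus $\xi$ acts as right multiplication by $\partial Y$.

Each word of $Y$ contains $Z,Z_2,\dots,Z_L$ once each, and $\partial$ inserts two adjacent letters. By (i), a term counts in $\langle\partial Y\rangle$ only if these letters are $Z_1$ and $Z$. The resulting word contains all the $Z_i$, so it must be $w_0$.

The only way to obtain $w_0$ is to insert $Z_1Z$ between the last two letters of $Z_L\cdots Z_2Z$, a word with coefficient $1$ in $Y$. Since $a,b,c$ are distinct, this insertion comes from $\partial Z_2$ and not from $\partial Z$. Therefore
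$$\langle\partial Y\rangle=-\chi(\beta^{-1},1,0)\langle w_0\rangle=-\chi(1-\beta)\langle w_0\rangle=\langle w_0\rangle\neq0.$$
The criterion applies with $\partial Y$ in place of $Y$, and $r\ge d$. ∎

**Corollary.** Let $h<V_0<2h$. If $V_0/h\ne\varphi$, then $e^{\lambda t}P(t)$ can be expressed piecewise through classical polylogarithms of algebraic functions of $e^{t/\tau}$ on $]0;\Theta_5]$, and on no interval to the right of $\Theta_5$. If $V_0/h=\varphi$, the same holds with $\Theta_6$ in place of $\Theta_5$.

Proof. For $t\le\Theta_3$ we have $Q=\lambda t$. Theorem 2 gives depth at most $1$ on the rest of the stated range. Theorem 3 gives depth at least $2$ everywhere beyond it. ∎

## 6. Discussion

The explicit formula of [2] ends at $\Theta_5$, which is about $37.7$ ms for the parameters used there ($\tau=20$ ms, $V_0=20$ mV, $h=11.2$ mV). By the Corollary, no formula of the same kind exists past that point. For every threshold $V_0>h$, the required depth grows linearly with the length of the interspike interval. By contrast, for $h<V_0<2h$ the moment-generating function needs only one Lerch function [4].

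The use of monodromy in questions about polylogarithms goes back to Wojtkowiak [14]. The principle that depth $r$ is annihilated by commutators of $r+1$ elements of weight at least two is Goncharov's [6]. As noted in [9], it shows that the bound $\lfloor w/2\rfloor$ is sharp for polylogarithms in independent variables. Here there is a single variable, every word ends in two zeros, and the other letters are fixed numbers. This is why odd $m$ requires Lemmas 3 and 4. Lemma 4 is an elementary substitute for the compatibility of monodromy with mixed Hodge structures [15].

The theorems leave two possible values of $d_m$ for odd $m\ge7$ at the three exceptional ratios, and for $m=5$ at $V_0/h=\varphi^2$. In the two exceptional cases settled by Theorem 2, the smaller value is the true one.
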